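\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Err}{Err}

\title{Stable Centerpoints: The Exact Price of Continuity\\ in Byzantine-Resilient Aggregation and Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ vectors in $\R^d$, of which $f$ may be Byzantine, a point in the convex hull of the normal vectors can always be found if $n>(d+1)f$. Continuous-time control and geo-privacy call for more: the point should depend continuously on the inputs. We prove that this is possible if and only if $n>2^df$. Equivalently, the best Tukey depth that a continuous rule can guarantee is exactly $\lceil n/2^d\rceil$. Above the threshold, there is a rule whose Lipschitz constant depends only on $d$. Otherwise, there is one smooth motion of the inputs along which no continuous curve stays safe. For every intermediate $n$, the least safety error of an $L$-Lipschitz rule is $\Theta_d(L^{-s})$ with an explicit integer $s$. We then characterize the directed networks on which a continuous protocol achieves resilient vector consensus, in discrete or continuous time: the graph of normal agents must be $(2^{d-1}f+1)$-robust, and this suffices. Finally, we determine the optimal error of Gaussian mechanisms that release a safe point under concentrated geo-privacy.
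\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
Robot teams, sensor networks, and distributed learning systems all combine vectors reported by agents that cannot be fully trusted. A strong form of protection is to compute a \emph{safe point}, i.e., a point that lies in the convex hull of the normal agents' vectors no matter which agents are Byzantine. For scalars, the median is safe under a normal majority. In $\R^d$, Helly's theorem provides a safe point whenever $n>(d+1)f$, where $n$ is the number of vectors and $f$ bounds the number of Byzantine ones. This fact underlies resilient vector consensus (RVC) \cite{mendes2013,vaidyagarg2013,abbas2022}.

The median has a second useful property: it moves no faster than its inputs. Stability of this kind makes a continuous-time feedback law well posed, lets a vehicle of bounded speed track the aggregate, and bounds the noise needed for privacy. The last point is the starting point of this paper. The ImprovDML framework of Liu \emph{et al.} \cite{liu2025} pairs two ideas. Safe points remove the Byzantine agents from the dynamics, and a Lipschitz bound turns Gaussian noise into concentrated geo-privacy (CGP) without any bound on the size of the data. In \cite{liu2025}, the two ideas act on different maps, namely the aggregation rule and the local gradient. We ask whether they can hold for the same map:
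\begin{quote}
\emph{How many Byzantine vectors can be tolerated by a safe aggregation rule that is continuous, or Lipschitz continuous?}
\end{quote}
To our knowledge, the answer was not known for any $d\ge2$. We give the exact answer in every dimension. We then use it to find the tight graph condition for iterative RVC, left open by Vaidya \cite{vaidya2014}, within the class of continuous protocols.

\subsection{Related Work}
Four lines of work are relevant: resilient vector consensus, continuous-time resilient consensus, centers of moving points, and Lipschitz selection.

In \textbf{resilient vector consensus}, safe points were introduced by Mendes and Herlihy \cite{mendes2013} and by Vaidya and Garg \cite{vaidyagarg2013}. In \cite{abbas2022}, Abbas \emph{et al.} identified them with points of large Tukey depth. In \cite{vaidya2014}, Vaidya proved that iterative RVC is solvable if the graph of normal agents is $(df+1)$-robust, gave a weaker necessary condition, and asked for a tight one. Yan \emph{et al.} \cite{yan2022} obtained further sufficient conditions. Recent papers compute near-optimal centerpoints in polynomial time \cite{dutta2026} or relax the convex hull requirement \cite{cambus2026}. In \cite{lee2024}, Lee and Abbas showed that a centerpoint of imprecisely observed states need not be safe, and they proposed a more conservative region. However, these results do not determine when a safe point can be chosen continuously.

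In \textbf{continuous-time resilient consensus}, LeBlanc \emph{et al.} \cite{leblanc2011,leblanc2013ct} developed protocols that sort and trim scalar values, and Usevitch and Panagou \cite{usevitch2020} studied discontinuous protocols. The robustness conditions in this literature are closely related to the discrete-time ones in \cite{leblanc2013}. Running a scalar protocol in each coordinate confines the states to a box, but not to the convex hull.

For \textbf{centers of moving points}, Agarwal \emph{et al.} \cite{agarwal2005} maintained planar centerpoints with kinetic data structures. Trade-offs between speed and quality are known for the Euclidean center \cite{bereg2006} and the Euclidean median \cite{durocher2009}, where quality is measured by distances rather than depth. Deep points can be chosen continuously for measures with sufficiently regular densities \cite{amenta2000,magazinov2016}, but finite configurations are not covered by those results. The depth $n/2^d$ arises in constructions that treat one coordinate at a time \cite{yao1985,mulzer2013}. There it is the guarantee of a particular method, whereas we show that it limits every continuous method.

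In \textbf{Lipschitz selection}, Fefferman and Shvartsman \cite{fs2018} proved a Helly-type theorem conjectured by Brudnyi and Shvartsman: to find a Lipschitz selection of convex sets in $\R^d$, it is enough to examine $2^d$ sets at a time. Our existence results rest on this theorem. Its constant $2^d$ is known to be optimal for general set-valued maps \cite{shvartsman2002,fs2018}. However, this does not settle the question for the particular map formed by the safe points, nor does it concern selections that are merely continuous.

\subsection{Main Contributions}
We treat safety and stability as joint requirements on one aggregation rule and obtain the following results.
\begin{itemize}
\item A continuous safe rule exists if and only if $n>2^df$, and it can then be made Lipschitz with a constant independent of $n$ and $f$. The impossibility holds even if the whole motion of the inputs is known in advance (Theorem \ref{th:threshold}).
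\item For all smaller $n$, we determine the trade-off between the Lipschitz constant and the safety error, up to factors that depend only on $d$. It has $d$ thresholds, the first at $(d+1)f$ and the last at $2^df$ (Theorem \ref{th:tradeoff}).
\item We give a necessary and sufficient graph condition for RVC by continuous protocols, in both discrete and continuous time (Theorem \ref{th:consensus}).
\item We determine the optimal error of Gaussian mechanisms under CGP. Making this error independent of the size of the data requires $n>2^df$, whereas a non-additive mechanism needs only $n>(d+1)f$ (Theorem \ref{th:privacy}).
\end{itemize}

Section \ref{sec:problem} sets up the models and the protocol, and Section \ref{sec:main} contains the theorems and proofs. Section \ref{sec:examples} gives examples, and Section \ref{sec:con} concludes.

\textbf{Basic Notations:} We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm, $e_1,\ldots,e_d$ for the standard basis, and $\mathbf 1_C$ for the indicator function of $C$. The set of nonnegative combinations of a finite set $A$ is $\cone A$, with $\cone\emptyset=\{0\}$. A tuple of vectors $\bx=(x_1,\ldots,x_n)$ has norm $\|\bx\|=\max_j\|x_j\|$, and Lipschitz constants of functions of tuples refer to this norm. We let $X_R=\{\bx\in(\R^d)^n:\|\bx\|\le R\}$. The symbol $\Theta_d$ hides positive factors that depend only on $d$. Throughout, $d\ge1$ and $n>f\ge1$.

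\begin{definition}
($r$-robustness \cite{leblanc2013}). A directed graph is $r$-robust if, among any two disjoint nonempty sets of agents, at least one contains an agent with $r$ or more in-neighbors outside that set.
\end{definition}

\begin{definition}
($\rho$-CGP \cite{liang2023}). A randomized map $\mathcal M$ satisfies $\rho$-CGP if $D_\alpha(\mathcal M(\bx)\,\|\,\mathcal M(\bx'))\le\alpha\rho\|\bx-\bx'\|^2$ for all inputs $\bx,\bx'$ and all $\alpha>1$. Here $D_\alpha$ is the R\'enyi divergence.
\end{definition}

\section{PROBLEM FORMULATION}\label{sec:problem}
\subsection{Safe Aggregation Rules}
For $\bx\in(\R^d)^n$ and $F\subseteq[n]$ with $|F|\le f$, let $H_F(\bx)=\conv\{x_j:j\notin F\}$. The \emph{safe area} and the \emph{safety error} of a point $p\in\R^d$ are
\[
S_f(\bx)=\bigcap_{|F|\le f}H_F(\bx),\qquad \err(p,\bx)=\max_{|F|\le f}\dist(p,H_F(\bx)).
\]
The error is convex in $p$, is $1$-Lipschitz in each argument, and vanishes exactly when $p\in S_f(\bx)$. A rule $\varphi$ is \emph{$f$-safe} if $\varphi(\bx)\in S_f(\bx)$ for every $\bx$ in its domain. By separation, $p\in S_f(\bx)$ if and only if every closed halfspace containing $p$ contains at least $f+1$ of the inputs, i.e., $p$ has Tukey depth at least $f+1$.

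The least error that is compatible with a Lipschitz constant $L$ is
\[
\Err(L)=\inf\Big\{\sup_{\bx\in X_1}\err(\varphi(\bx),\bx)\ :\ \varphi:X_1\to\R^d\text{ is $L$-Lipschitz}\Big\}.
\]
By scaling, the corresponding value on $X_R$ is $R\,\Err(L)$. Its behavior is governed by the integers
\begin{equation}\label{eq:Ns}
N_s=\max\Big\{\prod_{i=1}^s(m_i+1)\ :\ m_i\in\mathbb Z_{\ge0},\ \sum_{i=1}^s m_i\le d\Big\},\qquad 0\le s\le d.
\end{equation}
They increase strictly with $s$, and $N_0=1$, $N_1=d+1$, $N_d=2^d$.

\subsection{Network Model}
Agents communicate over a fixed finite directed graph $\mathcal G$ without self-loops, in which agent $i$ has in-neighbor set $\mathcal N_i$. Let $\mathcal F$ be the set of Byzantine agents, and let $\overline{\mathcal G}$ be the subgraph induced by the $\overline n$ normal agents. A normal agent $i$ holds a state $x_i\in\R^d$ and receives $\mathbf y_i=(y_{ij})_{j\in\mathcal N_i}$. If $j$ is normal, then $y_{ij}=x_j$. Otherwise $y_{ij}$ is arbitrary and may depend on the receiver. A \emph{protocol} assigns a function $u_i$ to each agent, without knowledge of $\mathcal F$, and the normal agents follow
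\begin{equation}\label{eq:dynamics}
x_i(k+1)=x_i(k)+u_i(x_i(k),\mathbf y_i(k))\qquad\text{or}\qquad \dot x_i(t)=u_i(x_i(t),\mathbf y_i(t)).
\end{equation}
In continuous time, Byzantine messages are measurable functions of time, and solutions are absolutely continuous.

A protocol is \emph{continuous} if every $u_i$ is continuous. It is \emph{valid} if, for every Byzantine set of size at most $f$, all Byzantine messages, and all initial states, every solution keeps the normal states in the convex hull of their initial values. The goal of RVC is a valid protocol under which all normal states converge to one point.

\subsection{Algorithm Design}
Let $r=2^{d-1}f+1$. For each $v\in\{\pm e_1,\ldots,\pm e_d\}$, the hyperplane $\{z:v^\top z=1\}$ has dimension $d-1$. Theorem \ref{th:threshold} below therefore supplies a $\gamma_{d-1}$-Lipschitz $f$-safe rule $\psi_v$ for $r$ points in this hyperplane. If $d=1$, the hyperplane is a single point, $\psi_v$ is constant, and we set $\gamma_0=0$.

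Algorithm \ref{alg:lrvc} applies $\psi_v$ to the directions in which an agent sees its neighbors. Working with directions saves one dimension, and hence a factor of two in the graph condition. The factor $\mu/\nu$ shortens the step whenever these directions become sensitive to perturbations. The averaging over subsets of neighbors follows \cite{vaidya2014}.

\begin{algorithm}[htbp]
\caption{Lipschitz RVC (at a normal agent $i$)}\label{alg:lrvc}
\begin{algorithmic}
\STATE \textbf{Input:} own state $x_i$ and messages $\mathbf y_i$. Set $w_j=y_{ij}-x_i$ for $j\in\mathcal N_i$.
\FOR{each $T\subseteq\mathcal N_i$ with $|T|=r$ and each $v\in\{\pm e_1,\ldots,\pm e_d\}$}
\STATE Set $\mu=\min_{j\in T}v^\top w_j$.
\IF{$\mu\le0$}
\STATE Set $V_{T,v}=0$.
\ELSE
\STATE \textbf{Projection phase:} set $z_j=w_j/(v^\top w_j)$ for $j\in T$, and $\nu=\max_{j\in T}\|z_j\|\ge1$.
\STATE \textbf{Aggregation phase:} set $V_{T,v}=\frac{\mu}{\nu}\,\psi_v\big((z_j)_{j\in T}\big)$.
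\ENDIF
\ENDFOR
\STATE \textbf{Update phase:} let $p_i$ be the average of the $q_i=2d\binom{|\mathcal N_i|}{r}$ points $x_i+V_{T,v}$, with $p_i=x_i$ if $q_i=0$.
\STATE \textbf{Output:} $u_i=\frac12(p_i-x_i)$.
\end{algorithmic}
\end{algorithm}

\section{MAIN RESULTS}\label{sec:main}
We begin with the threshold for continuity and refine it into a trade-off between stability and safety. We then turn to consensus and to privacy. Two lemmas are used throughout.

The first is Theorem 1.2 of \cite{fs2018} for the space $\R^d$. A \emph{selection} of a family of sets $K(a)$ is a map $g$ with $g(a)\in K(a)$ for each $a$. In a pseudometric space, distinct points may be at distance zero, and a Lipschitz map takes equal values at such points.

\begin{lemma}\label{lm:fs}
\cite{fs2018} For each $d\ge1$ there is a constant $\gamma_d\ge1$ with the following property. Let $\mathcal A$ be a pseudometric space, let $K(a)\subseteq\R^d$ be nonempty, compact, and convex for each $a\in\mathcal A$, and let $\lambda>0$. If every subset of $\mathcal A$ with at most $2^d$ points has a $\lambda$-Lipschitz selection, then $\mathcal A$ has a $\gamma_d\lambda$-Lipschitz selection.
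\end{lemma}

The second lemma drives the lower bounds. We call $\bx$ \emph{$k$-flat} if all $x_j$ lie in the span of $e_1,\ldots,e_k$. A \emph{$k$-witness} for a set $C\subseteq[n]$ at a $k$-flat $\bx$ is an affine function $\ell:\R^d\to\R$ that depends only on the first $k$ coordinates and satisfies
\[
\ell(x_j)\le\mathbf 1_C(j)\qquad\text{for all }j\in[n].
\]
Thus every way of writing $p$ as a convex combination of the inputs puts weight at least $\ell(p)$ on $C$. The constant function $1$ is a $0$-witness for $[n]$ at $\bx=0$. If $|C|\le f$, then $\ell\le0$ on $H_C(\bx)$, and so
\begin{equation}\label{eq:witness}
\ell(p)\le\|\nabla\ell\|\cdot\err(p,\bx)\qquad\text{for all }p\in\R^d.
\end{equation}

\begin{lemma}\label{lm:split}
(Splitting). Let $\ell$ be a $k$-witness for $C$ at $\bx$. Let $C$ be the disjoint union of possibly empty sets $B_0,\ldots,B_m$, where $k+m\le d$, and let $\varepsilon>0$. Define $\bx'$ by adding $\varepsilon e_{k+i}$ to $x_j$ for all $j\in B_i$ and $1\le i\le m$. Then $\ell=\ell_0+\cdots+\ell_m$, where $\ell_i$ is a $(k+m)$-witness for $B_i$ at $\bx'$ and $\|\nabla\ell_i\|\le\|\nabla\ell\|+m/\varepsilon$.
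\end{lemma}
\begin{proof}
Let $\ell_i(p)=e_{k+i}^\top p/\varepsilon$ for $i\ge1$, and let $\ell_0=\ell-\sum_{i\ge1}\ell_i$. Since $\bx$ is $k$-flat, $\ell_i(x_j')=\mathbf 1_{B_i}(j)$ for $i\ge1$. Since $\ell(x_j')=\ell(x_j)$, we obtain $\ell_0(x_j')\le\mathbf 1_C(j)-\sum_{i\ge1}\mathbf 1_{B_i}(j)=\mathbf 1_{B_0}(j)$. The gradient bound is the triangle inequality.
\end{proof}

In words, an arbitrarily small motion into a new dimension halves the set of agents on which the output provably relies. A continuous output cannot move far enough to avoid this, and the step can be repeated $d$ times.

\subsection{Continuity Analysis}
\begin{theorem}\label{th:threshold}
(Continuity threshold).
\begin{enumerate}
\item[(a)] If $n>2^df$, there is a $\gamma_d$-Lipschitz $f$-safe rule on $(\R^d)^n$.
\item[(b)] If $n\le2^df$, there is a $C^\infty$ motion $P:[0,1]\to(\R^d)^n$ such that, for every $\varepsilon>0$, no continuous curve $p:[0,1]\to\R^d$ satisfies $p(t)\in S_f(\varepsilon P(t))$ for all $t$. In particular, no neighborhood of $\bx=0$ admits a continuous $f$-safe rule.
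\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\mathcal A$ consist of all pairs $(\bx,F)$ with $|F|\le f$. Define the distance between $(\bx,F)$ and $(\bx',F')$ to be $\|\bx-\bx'\|$, and let $K(\bx,F)=H_F(\bx)$. Given at most $2^d$ pairs, their sets $F$ cover at most $2^df<n$ indices. If $j$ is an uncovered index, then $(\bx,F)\mapsto x_j$ is a $1$-Lipschitz selection on these pairs.

Lemma \ref{lm:fs} now gives a $\gamma_d$-Lipschitz selection $g$ on $\mathcal A$. Pairs with the same $\bx$ are at distance zero, so $\varphi(\bx)=g(\bx,F)$ does not depend on $F$. Hence $\varphi(\bx)\in H_F(\bx)$ for every $F$.

(b) We construct smooth maps $P_d,\ldots,P_0:\R\to(\R^d)^n$ that vanish outside $(0,1)$, starting from $P_d=0$. Fix a smooth function $\chi$ that vanishes outside $(0,1)$ and equals $1$ on $[\frac13,\frac23]$. Fix also a sequence $A_1,A_2,\ldots$ in which every subset of $[n]$ occurs infinitely often. Suppose that $P_{k+1}$ is defined. For $A\subseteq[n]$, let $\mathbf z_A=(\mathbf 1_A(j)e_{k+1})_{j\in[n]}$, and set
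\[
Z_A(t)=\chi(t)\mathbf z_A+P_{k+1}(3t-1),\qquad P_k(t)=\sum_{h\ge1}2^{-h^2}Z_{A_h}(2^ht-1).
\]
There are finitely many maps $Z_A$, so for each fixed $l$ the $l$th derivative of the $h$th term is $O(2^{lh-h^2})$. Therefore $P_k$ is smooth. The $h$th term vanishes outside $(2^{-h},2^{1-h})$, and these intervals are disjoint. Writing $t_h(\xi)=2^{-h}(4+\xi)/3$, we thus have
\begin{equation}\label{eq:selfsimilar}
P_k(t_h(\xi))=2^{-h^2}\big(\mathbf z_{A_h}+P_{k+1}(\xi)\big),\qquad \xi\in[0,1].
\end{equation}

We prove the following claim by downward induction on $k$. \emph{Let $\ell$ be a $k$-witness for $C$ at a $k$-flat $\bx$, where $|C|\le2^{d-k}f$. If $\varepsilon>0$ and $p$ is a continuous curve with $p(t)\in S_f(\bx+\varepsilon P_k(t))$ on $[0,1]$, then $\ell(p(0))\le0$.}

For $k=d$, the claim follows from \eqref{eq:witness}. For $k<d$, partition $C$ into sets $B_0,B_1$ of size at most $2^{d-k-1}f$, and take any $h$ with $A_h=B_1$. Put $\varepsilon'=2^{-h^2}\varepsilon$ and $\bx'=\bx+\varepsilon'\mathbf z_{B_1}$. By Lemma \ref{lm:split}, $\ell=\ell_0+\ell_1$, where $\ell_i$ is a $(k+1)$-witness for $B_i$ at $\bx'$. By \eqref{eq:selfsimilar},
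\[
p(t_h(\xi))\in S_f\big(\bx'+\varepsilon'P_{k+1}(\xi)\big),\qquad\xi\in[0,1].
\]
Applying the induction hypothesis to $\ell_0$ and $\ell_1$ and adding, we obtain $\ell(p(t_h(0)))\le0$. This holds for arbitrarily large $h$, and $t_h(0)\to0$. Continuity gives $\ell(p(0))\le0$, which proves the claim.

Finally, let $P=P_0$. If a curve $p$ as in (b) existed, the claim with $k=0$, $\bx=0$, $C=[n]$, and $\ell\equiv1$ would give $1\le0$. A continuous $f$-safe rule $\varphi$ near $0$ would produce such a curve, namely $p(t)=\varphi(\varepsilon P(t))$ for small $\varepsilon$.
\end{proof}

\begin{remark}
The condition $n>2^df$ is equivalent to $f+1\le\lceil n/2^d\rceil$. Hence the best Tukey depth that a continuous rule can guarantee is $\lceil n/2^d\rceil$, compared with $\lceil n/(d+1)\rceil$ in the centerpoint theorem. Since the motion in (b) is fixed in advance, memory, randomization, and knowledge of the future do not help. Restricting a Lipschitz rule to inputs in general position does not help either. Such a rule extends continuously to all inputs, and it remains safe because $\err$ is continuous.
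\end{remark}

\subsection{Trade-off between Stability and Safety}
When $n\le2^df$, a Lipschitz rule must sometimes leave the safe area. To determine by how much, we need a version of Helly's theorem that counts the number of distance scales. Its proof adapts Shvartsman's method of applying Helly's theorem at a tree vertex of large degree \cite{shvartsman2002}. Recall that a metric $\omega$ is an \emph{ultrametric} if $\omega(a,c)\le\max\{\omega(a,b),\omega(b,c)\}$ for all $a,b,c$.

\begin{lemma}\label{lm:ultra}
Let $1\le s\le d$, and let $(\mathcal A,\omega)$ be a finite ultrametric space in which $\omega$ takes at most $s$ positive values. Let $K(a)\subseteq\R^d$ be convex for each $a\in\mathcal A$. If every subset with at most $N_s$ points has a $1$-Lipschitz selection, then $\mathcal A$ has a $2^{|\mathcal A|}$-Lipschitz selection.
\end{lemma}
\begin{proof}
We use induction on $|\mathcal A|$, and we may assume $|\mathcal A|>N_s$. By the induction hypothesis, every proper subset has a $\lambda$-Lipschitz selection, where $\lambda=2^{|\mathcal A|-1}$.

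Form a tree with root $\mathcal A$, in which the children of a set $A$ with $|A|\ge2$ are the classes of the equivalence relation $\omega(a,b)<\diam A$ on $A$. The leaves are singletons. The diameter decreases strictly along each path, so the depth is at most $s$.

Descend from the root, always into a largest child, until a leaf $\{o\}$ is reached. Suppose that the sets passed on the way have $m_1+1,\ldots,m_h+1$ children, where $h\le s$. Then $N_s<|\mathcal A|\le\prod_i(m_i+1)$, and \eqref{eq:Ns} forces $q:=\sum_im_i\ge d+1$. The $q$ children that were not entered, say $A_1,\ldots,A_q$, partition $\mathcal A\setminus\{o\}$. Let $\omega_i$ be the diameter of the parent of $A_i$. For $a\in A_i$ and $b\in A_j$ with $i\ne j$, we have
\begin{equation}\label{eq:ultra}
\omega(a,o)=\omega_i,\qquad\omega(a,b)=\max\{\omega_i,\omega_j\}.
\end{equation}

Let $Y_0=K(o)$. For $i\ge1$, let $Y_i$ be the set of all $p\in\R^d$ for which $A_i$ has a $\lambda$-Lipschitz selection $g_i$ with $\|g_i(a)-p\|\le\lambda\omega_i$ for all $a\in A_i$. These $q+1$ sets are convex, and any $q$ of them intersect:
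\begin{itemize}
\item If $j\ge1$ and $g$ is a $\lambda$-Lipschitz selection on $\mathcal A\setminus A_j$, then $g(o)\in Y_i$ for all $i\ne j$.
\item Let $g$ be a $\lambda$-Lipschitz selection on $\mathcal A\setminus\{o\}$, and let $o'\ne o$ be a point nearest to $o$. Then $\omega(a,o')\le\omega(a,o)$ for all $a\ne o$, so $g(o')\in Y_i$ for all $i\ge1$.
\end{itemize}
Since $q\ge d+1$, Helly's theorem gives a point $p$ in all the sets. Assign $p$ to $o$, and use the corresponding selection $g_i$ on each $A_i$. By \eqref{eq:ultra} and the triangle inequality through $p$, the resulting selection is $2\lambda$-Lipschitz.
\end{proof}

\begin{theorem}\label{th:tradeoff}
(Trade-off). Let $0\le s\le d-1$ and $N_sf<n\le N_{s+1}f$. There are constants $c_d,c_d'>0$, depending only on $d$, such that
\[
c_dL^{-s}\le\Err(L)\le c_d'L^{-s}\qquad\text{for all }L\ge1.
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $\varphi$ be $L$-Lipschitz on $X_1$, and let $m_1,\ldots,m_{s+1}$ attain $N_{s+1}$ in \eqref{eq:Ns}. Define
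\[
\theta_i=\prod_{h\le i}\frac1{2(m_h+1)}\ge4^{-d},\qquad G_0=0,\qquad G_i=d^2(4^{d+1}dL)^{i-1}\quad(i\ge1).
\]
For $i=0,\ldots,s+1$, we construct a configuration $\bx^i$, a set $C^i$, and an $(m_1+\cdots+m_i)$-witness $\ell^i$ for $C^i$ at $\bx^i$ such that
\[
\|\bx^i\|\le\frac id,\qquad|C^i|\le f\prod_{h>i}(m_h+1),\qquad\ell^i(\varphi(\bx^i))\ge\theta_i,\qquad\|\nabla\ell^i\|\le G_i.
\]
Start with $\bx^0=0$, $C^0=[n]$, and $\ell^0\equiv1$. At stage $i\ge1$, partition $C^{i-1}$ into $m_i+1$ sets of size at most $f\prod_{h>i}(m_h+1)$. Obtain $\bx^i$ from Lemma \ref{lm:split} with step $\varepsilon_i$, where
\[
\varepsilon_1=\frac1d,\qquad\varepsilon_i=\frac{4^{-d}}{2LG_{i-1}}\le\frac1d\quad(i\ge2).
\]
Then $\|\bx^i\|\le i/d\le1$, and
\[
\ell^{i-1}(\varphi(\bx^i))\ge\theta_{i-1}-G_{i-1}L\varepsilon_i\ge\theta_{i-1}/2.
\]
The $m_i+1$ new witnesses sum to $\ell^{i-1}$, so one of them is at least $\theta_i$ at $\varphi(\bx^i)$. We take it as $\ell^i$ and its set as $C^i$. Its gradient has norm at most $G_{i-1}+d/\varepsilon_i\le G_i$, which completes the stage. At the end, $|C^{s+1}|\le f$, and \eqref{eq:witness} gives
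\[
\err(\varphi(\bx^{s+1}),\bx^{s+1})\ge\frac{\theta_{s+1}}{G_{s+1}}\ge\frac{4^{-d}}{d^2(4^{d+1}d)^{s}}\,L^{-s}.
\]

\emph{Upper bound.} Let $\kappa=2^d\cdot2^{2^d}$. The constant rule $\varphi=0$ has error at most $1$, which suffices if $s=0$ or $L\le\gamma_d\kappa$. Otherwise, set $\tau=\gamma_d\kappa/L<1$. We use the pairs $a=(\bx,F)$ from the proof of Theorem \ref{th:threshold}(a), now with $\bx\in X_1$. Let $\Delta$ denote their pseudometric, let $K(a)=H_F(\bx)$, and let $K'(a)$ be the closed $\kappa\tau^s$-neighborhood of $K(a)$. We show that any set $\mathcal A$ of at most $2^d$ pairs has a $(\kappa/\tau)$-Lipschitz selection of $K'$.

For $1\le j\le s$, write $a\sim_jb$ if $a$ and $b$ are joined by a chain in $\mathcal A$ whose steps have length at most $\tau^j$. Let $a\sim_0b$ hold for all $a,b$. Each of these equivalence relations refines the previous one, and for $j\ge1$,
\begin{equation}\label{eq:scales}
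a\sim_jb\ \Rightarrow\ \Delta(a,b)\le2^d\tau^j,\qquad a\not\sim_jb\ \Rightarrow\ \Delta(a,b)>\tau^j.
\end{equation}
Let $j(a,b)$ be the largest $j\le s$ with $a\sim_jb$. On each class of $\sim_1$, define $\omega(a,b)=2^d\tau^{j(a,b)}$ for $a\ne b$, and $\omega(a,a)=0$. This is an ultrametric with at most $s$ positive values, and $\omega\ge\Delta$.

Since $n>N_sf$, any $N_s$ pairs leave some index uncovered by their sets $F$. The input with this index is a selection of $K$ on those pairs, and it is $1$-Lipschitz for $\omega$. Applying Lemma \ref{lm:ultra} to each class of $\sim_1$, we obtain a selection $g$ of $K$ on $\mathcal A$ such that
\begin{equation}\label{eq:g}
\|g(a)-g(b)\|\le\kappa\tau^j\qquad\text{whenever }a\sim_jb,\quad 0\le j\le s.
\end{equation}
The case $j=0$ holds because $g$ takes values in the unit ball.

Choose one representative in each class of $\sim_s$, and set $g'(a)=g(a^*)$, where $a^*$ represents the class of $a$. By \eqref{eq:g}, $g'(a)\in K'(a)$. If $j(a,b)=s$, then $g'(a)=g'(b)$. If $j=j(a,b)<s$, then $a^*\sim_jb^*$, and \eqref{eq:scales} and \eqref{eq:g} give
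\[
\|g'(a)-g'(b)\|\le\kappa\tau^j\le\frac\kappa\tau\,\Delta(a,b).
\]
Thus $g'$ is the required selection. By Lemma \ref{lm:fs}, $K'$ has a selection on all pairs with Lipschitz constant $\gamma_d\kappa/\tau=L$. As before, it does not depend on $F$. It is therefore a rule on $X_1$ with error at most $\kappa\tau^s=\kappa(\gamma_d\kappa)^sL^{-s}$.
\end{proof}

\begin{remark}
The thresholds have a direct meaning. An adversary that spends $m_i$ new dimensions at its $i$th length scale divides the set on which the output relies by $m_i+1$. Spending all dimensions at one scale gives the Helly number $d+1$, and spending one per scale gives $2^d$. Each additional scale costs a factor of order $L$ in the error. The upper bound shows that no other attack is better by more than a factor depending on $d$.
\end{remark}

\subsection{Consensus Analysis}
We return to the network model, with $r=2^{d-1}f+1$.

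\begin{assumption}\label{ass:local}
(Locally bounded attack). Every normal agent has at most $f$ Byzantine in-neighbors.
\end{assumption}

\begin{theorem}\label{th:consensus}
(Consensus). With Assumption \ref{ass:local}, the following statements hold for both dynamics in \eqref{eq:dynamics}.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:lrvc} is $(2\gamma_{d-1}+3)$-Lipschitz, and under it the convex hull of the normal states never grows. In particular, it is valid. If $\overline{\mathcal G}$ is $r$-robust, the normal states converge exponentially to a common point.
\item[(b)] If $\overline{\mathcal G}$ is not $r$-robust, then every continuous valid protocol has, for suitable constant Byzantine messages, an equilibrium at which two normal agents disagree.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) \emph{Lipschitz continuity.} Fix $T$ and $v$, and regard $V=V_{T,v}$ as a function of $\mathbf w=(w_j)_{j\in T}$. Consider a segment $\mathbf w(t)$ with $\|\dot{\mathbf w}\|\le1$ in the open convex set $\Omega=\{\mathbf w:\mu>0\}$. All quantities in Algorithm \ref{alg:lrvc} are Lipschitz along this segment. Almost everywhere, we have $|\dot\mu|\le1$ and
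\[
\|\dot z_j\|=\frac{\|\dot w_j-(v^\top\dot w_j)z_j\|}{v^\top w_j}\le\frac{2\nu}\mu,\qquad|\dot\nu|\le\frac{2\nu}\mu,\qquad\|\dot\psi_v\|\le\frac{2\gamma_{d-1}\nu}\mu.
\]
Moreover, $\|\psi_v\|\le\nu$ because $\psi_v$ lies in the convex hull of the $z_j$. Hence
\[
\|\dot V\|\le\Big(\frac{|\dot\mu|}\nu+\frac{\mu|\dot\nu|}{\nu^2}\Big)\|\psi_v\|+\frac\mu\nu\|\dot\psi_v\|\le3+2\gamma_{d-1}.
\]
If $\mathbf w\in\Omega$ and $\mathbf w'\notin\Omega$, then $\|V(\mathbf w)-V(\mathbf w')\|\le\mu(\mathbf w)\le\|\mathbf w-\mathbf w'\|$. Thus $V$ is $(2\gamma_{d-1}+3)$-Lipschitz everywhere. The map $(x_i,\mathbf y_i)\mapsto\mathbf w$ is $2$-Lipschitz, and $u_i$ is half of an average of the $V_{T,v}$. So $u_i$ has the same Lipschitz constant.

\emph{Validity.} Suppose $\mu>0$. Since $|T\cap\mathcal F|\le f$ and $\psi_v$ is $f$-safe, there are convex weights $\alpha_j$ on $T\setminus\mathcal F$ with
\[
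V_{T,v}=\sum_{j\in T\setminus\mathcal F}\alpha_j\,\frac{\mu}{\nu\,v^\top w_j}\,(x_j-x_i).
\]
The coefficients are nonnegative and sum to at most $1$. Therefore every point $x_i+V_{T,v}$, and hence $p_i$, lies in the current convex hull of the normal states. In discrete time, the hull thus never grows.

In continuous time, the right-hand side is measurable in $t$, Lipschitz in the normal states, and bounded by their diameter. There is thus a unique global solution. For any $a\in\R^d$, the derivative of $\max_ia^\top x_i$ equals, almost everywhere, $\frac12a^\top(p_i-x_i)$ for a maximizing normal agent $i$. This is nonpositive, so again the hull never grows.

\emph{Convergence.} We adapt the shrinking-set argument of \cite{leblanc2013}. Let $D(t)$ be the largest side of the bounding box of the normal states, and suppose $D=D(0)>0$. Fix a coordinate $c$. There is a number $b$ such that $e_c^\top x_i(t)\in[b-D,b]$ for all normal $i$ and all $t\ge0$. The quantities
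\[
g_i=\frac{b-e_c^\top x_i}D,\qquad h_i=\frac{b-e_c^\top p_i}D
\]
lie in $[0,1]$. They satisfy $g_i(k+1)=\frac12(g_i(k)+h_i(k))$ in discrete time and $\dot g_i=\frac12(h_i-g_i)$ in continuous time. Let $I_k=\{k\}$ in the first case and $I_k=[k,k+1]$ in the second. Since $\frac12<e^{-1/2}<\frac34$, both cases give
\begin{equation}\label{eq:twofacts}
g_i(t')\ge\tfrac12g_i(t)\quad(t\le t'\le t+1),\qquad g_i(k+1)\ge\tfrac14\inf_{t\in I_k}h_i(t).
\end{equation}
Let $q=\max\{1,\max_iq_i\}$, $\eta_0=\frac12$, and $\eta_{k+1}=\eta_k^2/(64q\sqrt d)$. Define the disjoint sets of normal agents
\[
U_k=\{i:g_i(k)<\eta_k\},\qquad W_k=\{i:1-g_i(k)<\eta_k\}.
\]
By \eqref{eq:twofacts}, $U_{k+1}\subseteq U_k$.

Suppose that $i\in U_k$ has a set $T$ of $r$ normal in-neighbors outside $U_k$. We claim that $i\notin U_{k+1}$. If $g_i(t)\ge\eta_k/4$ for some $t\in I_k$, then $g_i(k+1)\ge\eta_k/8\ge\eta_{k+1}$. Otherwise, take $v=-e_c$. Throughout $I_k$, we have $g_j\ge\eta_k/2$ for $j\in T$, and so $v^\top w_j=D(g_j-g_i)\ge D\eta_k/4$. Since $\nu\le\sqrt d\,D/\mu$ and $v^\top\psi_v=1$, it follows that
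\[
v^\top V_{T,v}=\frac\mu\nu\ge\frac{\mu^2}{\sqrt d\,D}\ge\frac{D\eta_k^2}{16\sqrt d}.
\]
Now $h_i$ is the average of the $q_i$ nonnegative numbers $(b-e_c^\top(x_i+V_{T',v'}))/D$, one of which equals $g_i+v^\top V_{T,v}/D$. Hence $h_i\ge\eta_k^2/(16q\sqrt d)$ on $I_k$, and \eqref{eq:twofacts} gives $g_i(k+1)\ge\eta_{k+1}$. This proves the claim.

The same statements hold for $W_k$, using $v=e_c$. By $r$-robustness, $|U_k|+|W_k|$ decreases strictly while both sets are nonempty. One of them is therefore empty at $k=\overline n$. As this applies to every coordinate, $D(\overline n)\le(1-\eta_{\overline n})D(0)$. Repeating the argument every $\overline n$ time units shows that the nested hulls shrink exponentially to a point.

(b) We first show that a continuous valid protocol satisfies
\begin{equation}\label{eq:cone}
u_i(x_i,\mathbf y_i)\in\cone\{y_{ij}-x_i:j\in\mathcal N_i\setminus F\}\qquad\text{for all }F\subseteq\mathcal N_i,\ |F|\le f.
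\end{equation}
Consider an execution with Byzantine set $F$, in which each $j\in F$ constantly sends $y_{ij}$. Each $j\in\mathcal N_i\setminus F$ starts at $y_{ij}$, and all other normal agents start at $x_i$. By validity, the displacement of agent $i$ stays in the cone in \eqref{eq:cone}. In discrete time, the first step proves \eqref{eq:cone}. In continuous time, Peano's theorem gives a local $C^1$ solution, and its initial velocity lies in the cone because the cone is closed.

Since $\overline{\mathcal G}$ is not $r$-robust, there are disjoint nonempty sets $A_0,A_1$ of normal agents in which each agent has at most $2^{d-1}f$ normal in-neighbors outside its own set. Place $A_0$ at $0$, $A_1$ at $e_1$, and every remaining normal agent $i$ at $\xi_ie_1$, where $\xi_i\in[0,1]$. As in \cite{vaidya2014}, the Byzantine agents confirm each side's state. They send $e_1$ to the agents of $A_1$ and $0$ to all others.

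We claim that $u_i=0$ for every $i\in A_0$ and every choice of $\xi$. Let $C$ be the set of in-neighbors whose message to $i$ is nonzero. Then $|C|\le2^{d-1}f$, and $y_{ij}=a_je_1$ with $a_j>0$ for $j\in C$. If $|C|\le f$, the claim is \eqref{eq:cone} with $F=C$. Otherwise $d\ge2$, and $u_i$ is a nonnegative multiple of $e_1$. Suppose that it is nonzero.

For $\mathbf z\in(\R^{d-1})^C$, replace the message of each $j\in C$ by $a_j(1,z_j)$. Write the resulting value of $u_i$ as $(\lambda(\mathbf z),\zeta(\mathbf z))\in\R\times\R^{d-1}$. Near $\mathbf z=0$, we have $\lambda>0$, so $\varphi=\zeta/\lambda$ is continuous. For any $F\subseteq C$ with $|F|\le f$, \eqref{eq:cone} expresses $(\lambda,\zeta)$ as a nonnegative combination of the vectors $(1,z_j)$ with $j\in C\setminus F$. Dividing by $\lambda$ gives
\[
\varphi(\mathbf z)\in\conv\{z_j:j\in C\setminus F\}.
\]
Thus $\varphi$ is a continuous $f$-safe rule near $0$ for $|C|\le2^{d-1}f$ points in $\R^{d-1}$. This contradicts Theorem \ref{th:threshold}(b) and proves the claim. By reflection, $u_i=0$ also holds on $A_1$.

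For each remaining normal agent, \eqref{eq:cone} gives $u_i=\beta_i(\xi)e_1$. Here $\beta_i$ is continuous, $\beta_i\ge0$ if $\xi_i=0$, and $\beta_i\le0$ if $\xi_i=1$. By Brouwer's theorem, the map with components $\min\{1,\max\{0,\xi_i+\beta_i(\xi)\}\}$ has a fixed point. The sign conditions force all $\beta_i$ to vanish there. This is the required equilibrium.
\end{proof}

\begin{remark}
Condition SC of \cite{vaidya2014} says that $\overline{\mathcal G}$ is $(df+1)$-robust for every Byzantine set of size at most $f$. Since $2^{d-1}=d$ for $d=2$, Theorem \ref{th:consensus} shows that SC is exactly the tight condition for continuous protocols in the plane. For $d\ge3$, SC does not suffice for continuous protocols. A complete graph on $m\ge2$ agents is $r$-robust if and only if $m\ge2r-1$. Hence a complete network of $n\ge f+2$ agents admits continuous RVC against $f$ Byzantine agents if and only if $n>(2^d+1)f$. Without continuity, $n>(d+2)f$ suffices in discrete time \cite{vaidyagarg2013}. We make no claim about the tight condition for discontinuous protocols on general graphs.
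\end{remark}

\subsection{Privacy Guarantee}
Suppose that a trusted aggregator holds $\bx\in X_R$ and must publish a nearly safe point under $\rho$-CGP. This differs from \cite{liu2025}, where each agent perturbs its own gradient before aggregation. The \emph{risk} of a mechanism $\mathcal M$ is $\sup_{\bx\in X_R}\mathbb E[\err(\mathcal M(\bx),\bx)]$. A \emph{Gaussian mechanism} has the form $\mathcal M(\bx)=\varphi(\bx)+\eta$, where $\varphi$ is any rule and $\eta$ is centered Gaussian noise with covariance $\sigma^2I_d$ for a fixed $\sigma>0$.

\begin{theorem}\label{th:privacy}
(Privacy). Let $R\sqrt\rho\ge1$.
\begin{enumerate}
\item[(a)] The infimum of the risk over Gaussian mechanisms that satisfy $\rho$-CGP is
\[
\begin{cases}
\Theta_d\big(\rho^{-1/2}(R\sqrt\rho)^{1/(s+1)}\big)&\text{if }N_sf<n\le N_{s+1}f,\quad 0\le s\le d-1,\\[2pt]
\Theta_d\big(\rho^{-1/2}\big)&\text{if }n>2^df.
\end{cases}
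\]
\item[(b)] If $n>(d+1)f$, there is a $\rho$-CGP mechanism with risk at most $d\sqrt{2/\rho}$ for every $R$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The R\'enyi divergence between the outputs at $\bx$ and $\bx'$ is $\alpha\|\varphi(\bx)-\varphi(\bx')\|^2/(2\sigma^2)$. Hence $\rho$-CGP holds if and only if $\varphi$ is $L$-Lipschitz, where $L=\sigma\sqrt{2\rho}$.

By Jensen's inequality, the risk is at least $R\,\Err(L)$. At $\bx=0$, the expected error is $\mathbb E\|\varphi(0)+\eta\|$, which is at least $\mathbb E\|\eta\|\ge\sigma\sqrt{2/\pi}$ by the symmetry of $\eta$. Conversely, the noise increases the expected error by at most $\sigma\sqrt d$. For a given $L$, the infimum of the risk therefore lies between
\[
\max\Big\{R\,\Err(L),\ \frac{L}{\sqrt{\pi\rho}}\Big\}\qquad\text{and}\qquad R\,\Err(L)+L\sqrt{\frac d{2\rho}}.
\]
In the first case, let $L_*=(R\sqrt\rho)^{1/(s+1)}\ge1$, so that $RL_*^{-s}=L_*/\sqrt\rho$. The upper bound follows from Theorem \ref{th:tradeoff} with $L=L_*$. For the lower bound, we use the second term of the maximum if $L\ge L_*$, and $\Err(L)\ge\Err(L_*)\ge c_dL_*^{-s}$ if $L<L_*$.

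In the second case, the upper bound follows from $\Err(\gamma_d)=0$. The lower bound is immediate if $L\ge\frac12$. If $L<\frac12$, consider the two configurations in which all inputs equal $Re_1$ or all equal $-Re_1$. Their values under $\varphi$ differ by at most $R$, so one of them has error at least $R/2\ge1/(2\sqrt\rho)$.

(b) We use the exponential mechanism \cite{mcsherry2007}, with density proportional to $\exp(-\beta\err(p,\bx))$ and $\beta=\sqrt{\rho/2}$. This function is integrable because $\err(p,\bx)\ge\|p\|-\|\bx\|$. Since $\err$ is $1$-Lipschitz in $\bx$, the log-ratio of the densities at $\bx$ and $\bx'$ is bounded in absolute value by $\varepsilon=2\beta\|\bx-\bx'\|$. Such a bound implies $D_\alpha\le\alpha\varepsilon^2/2$ for all $\alpha>1$ \cite{bun2016}, which is $\rho$-CGP.

The risk bound is a standard estimate for log-concave densities. Let $g=\err(\cdot,\bx)$. By Helly's theorem, $g(p_0)=0$ for some $p_0$. Convexity gives $g(p)\le\nabla g(p)^\top(p-p_0)$ almost everywhere, and integration by parts gives $\mathbb E[\nabla g(p)^\top(p-p_0)]=d/\beta$.
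\end{proof}

\begin{remark}
For $(d+1)f<n\le2^df$, a safe point exists and can be released privately with an error independent of $R$. However, no deterministic rule followed by Gaussian noise of fixed variance achieves this. Its error must grow at least like $R^{1/d}$.
\end{remark}

\section{NUMERICAL EXAMPLES}\label{sec:examples}
The smallest new obstruction can be checked by hand. Let $d=2$, $f=1$, and $n=4$, with $x_1=x_2=(0,0)$ and $x_3=x_4=(1,0)$. The safe area is the whole segment between the two locations. If $x_4$ moves to $(1,\varepsilon)$ with $\varepsilon>0$, the hulls $H_{\{3\}}$ and $H_{\{4\}}$ meet only at $(0,0)$, which becomes the only safe point. If instead $x_1$ moves to $(0,\varepsilon)$, the only safe point is $(1,0)$. Every safe rule for four planar inputs is therefore discontinuous. By Theorem \ref{th:threshold}, a fifth input makes a Lipschitz rule possible.

Table \ref{tab:thresholds} evaluates the thresholds for one Byzantine agent. Continuity costs one extra agent in the plane, and more than a thousand in dimension ten.

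\begin{table}[htbp]
\centering
\caption{Required number of agents for $f=1$}\label{tab:thresholds}
\begin{tabular}{lccccc}
\hline
Requirement & Condition & $d=2$ & $d=3$ & $d=4$ & $d=10$\\
\hline
Safe rule (Helly) & $n>(d+1)f$ & 4 & 5 & 6 & 12\\
Error $O(L^{-2})$ (Theorem \ref{th:tradeoff}) & $n>N_2f$ & 5 & 7 & 10 & 37\\
Continuous safe rule (Theorem \ref{th:threshold}) & $n>2^df$ & 5 & 9 & 17 & 1025\\
\hline
Iterative RVC, complete graph \cite{vaidyagarg2013} & $n>(d+2)f$ & 5 & 6 & 7 & 13\\
The same, continuous (Theorem \ref{th:consensus}) & $n>(2^d+1)f$ & 6 & 10 & 18 & 1026\\
\hline
\end{tabular}
\end{table}

For privacy, take $d=4$ and $f=1$, so that $(N_1,N_2,N_3,N_4)=(5,9,12,16)$. At a fixed $\rho$, the best Gaussian risk grows like $R^{1/2}$ for $6\le n\le9$, like $R^{1/3}$ for $10\le n\le12$, and like $R^{1/4}$ for $13\le n\le16$. It stays bounded for $n\ge17$.

\section{CONCLUSIONS}\label{sec:con}
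This paper showed that requiring continuity moves the threshold for safe aggregation from $(d+1)f$ to exactly $2^df$, and that Lipschitz continuity needs no further agents. We also determined the trade-off between stability and safety below this threshold, the tight graph condition for continuous RVC, and the optimal risk of Gaussian mechanisms under CGP. The thresholds and exponents are exact, but the dependence of the constants on $d$ and the convergence rate of Algorithm \ref{alg:lrvc} were not optimized. The Lipschitz rules come from the existence theorem of \cite{fs2018}, and we do not provide an efficient way to evaluate them. Finding one, and determining the best Lipschitz constant, are left for future work.

\begin{thebibliography}{99}

\bibitem{abbas2022}
W.~Abbas, M.~Shabbir, J.~Li, and X.~Koutsoukos.
Resilient distributed vector consensus using centerpoint.
{\em Automatica}, 136:110046, 2022.

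\bibitem{agarwal2005}
P.~K. Agarwal, M.~de~Berg, J.~Gao, L.~J. Guibas, and S.~Har-Peled.
Staying in the middle: Exact and approximate medians in $\R^1$ and $\R^2$ for moving points.
In {\em Canadian Conference on Computational Geometry}, 2005.

\bibitem{amenta2000}
N.~Amenta, M.~Bern, D.~Eppstein, and S.-H. Teng.
Regression depth and center points.
{\em Discrete \& Computational Geometry}, 23:305--323, 2000.

\bibitem{bereg2006}
S.~Bereg, B.~Bhattacharya, D.~Kirkpatrick, and M.~Segal.
Competitive algorithms for maintaining a mobile center.
{\em Mobile Networks and Applications}, 11:177--186, 2006.

\bibitem{bun2016}
M.~Bun and T.~Steinke.
Concentrated differential privacy: Simplifications, extensions, and lower bounds.
In {\em Theory of Cryptography Conference}, pages 635--658, 2016.

\bibitem{cambus2026}
M.~Cambus, D.~Melnyk, T.~Milentijevi\'c, and S.~Schmid.
Practical validity conditions for Byzantine-tolerant federated learning.
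{\em arXiv:2605.15887}, 2026.

\bibitem{durocher2009}
S.~Durocher and D.~Kirkpatrick.
The projection median of a set of points.
{\em Computational Geometry}, 42(5):364--375, 2009.

\bibitem{dutta2026}
K.~Dutta and K.~Pisula.
Near-optimal centerpoints in polynomial time in the ambient dimension.
{\em arXiv:2611.24780}, 2026.

\bibitem{fs2018}
C.~Fefferman and P.~Shvartsman.
Sharp finiteness principles for Lipschitz selections.
{\em Geometric and Functional Analysis}, 28:1641--1705, 2018. arXiv:1801.00325.

\bibitem{leblanc2011}
H.~J. LeBlanc and X.~Koutsoukos.
Consensus in networked multi-agent systems with adversaries.
In {\em Hybrid Systems: Computation and Control}, 2011.

\bibitem{leblanc2013}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram.
Resilient asymptotic consensus in robust networks.
{\em IEEE Journal on Selected Areas in Communications}, 31(4):766--781, 2013.

\bibitem{leblanc2013ct}
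H.~J. LeBlanc, H.~Zhang, S.~Sundaram, and X.~Koutsoukos.
Resilient continuous-time consensus in fractional robust networks.
{\em arXiv:1303.2709}, 2013.

\bibitem{lee2024}
C.~A. Lee and W.~Abbas.
A geometric approach to resilient distributed consensus accounting for state imprecision and adversarial agents.
{\em arXiv:2403.09009}, 2024.

\bibitem{liang2023}
Y.~Liang and K.~Yi.
Concentrated geo-privacy.
In {\em ACM Conference on Computer and Communications Security}, pages 1934--1948, 2023.

\bibitem{liu2025}
B.~Liu, C.~Zhao, L.~Chai, P.~Cheng, and Y.~Wang.
ImprovDML: Improved trade-off in private Byzantine-resilient distributed machine learning.
{\em arXiv:2506.15181}, 2025.

\bibitem{magazinov2016}
A.~Magazinov and A.~P\'or.
An improvement on the Rado bound for the centerline depth.
{\em arXiv:1603.01641}, 2016.

\bibitem{mcsherry2007}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
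In {\em IEEE Symposium on Foundations of Computer Science}, pages 94--103, 2007.

\bibitem{mendes2013}
H.~Mendes and M.~Herlihy.
Multidimensional approximate agreement in Byzantine asynchronous systems.
In {\em ACM Symposium on Theory of Computing}, pages 391--400, 2013.

\bibitem{mulzer2013}
W.~Mulzer and D.~Werner.
Approximating Tverberg points in linear time for any fixed dimension.
{\em Discrete \& Computational Geometry}, 50:520--535, 2013.

\bibitem{shvartsman2002}
P.~Shvartsman.
Lipschitz selections of set-valued mappings and Helly's theorem.
{\em Journal of Geometric Analysis}, 12:289--324, 2002.

\bibitem{usevitch2020}
J.~Usevitch and D.~Panagou.
Resilient finite-time consensus: A discontinuous systems perspective.
{\em arXiv:2002.00040}, 2020.

\bibitem{vaidya2014}
N.~H. Vaidya.
Iterative Byzantine vector consensus in incomplete graphs.
In {\em International Conference on Distributed Computing and Networking}, pages 14--28, 2014. arXiv:1307.2483.

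\bibitem{vaidyagarg2013}
N.~H. Vaidya and V.~K. Garg.
Byzantine vector consensus in complete graphs.
In {\em ACM Symposium on Principles of Distributed Computing}, pages 65--73, 2013.

\bibitem{yan2022}
J.~Yan, X.~Li, Y.~Mo, and C.~Wen.
Resilient multi-dimensional consensus in adversarial environment.
{\em Automatica}, 145:110530, 2022.

\bibitem{yao1985}
A.~C. Yao and F.~F. Yao.
A general approach to $d$-dimensional geometric queries.
In {\em ACM Symposium on Theory of Computing}, pages 163--168, 1985.

\end{thebibliography}

\end{document}
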